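# Choosing the Tuning Parameter from the Data in FDR Control for Graphically Structured Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAG GELS procedure of Guo, Lynch and Romano controls the false discovery rate (FDR) for independent $p$-values on a directed acyclic graph (DAG), provided that its tuning parameter $\lambda$ is fixed in advance. In this paper, we ask what happens when $\lambda$ is chosen to maximize the number of rejections. We show that the cost is governed by the number $h$ of generations that this choice may look beyond the hypotheses whose parents are already rejected. For $h=0$ there is no cost. This gives procedures that control the FDR at level $\alpha$ on every DAG and uniformly improve the DAG GELS procedure, the tree procedure of Lynch and Guo, and, when at least a fraction $2\alpha$ of the hypotheses are leaves, DAGGER. For large $h$, the worst-case FDR over all graphs is
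$$\min\{1,\ \alpha(\log\log h+\log\log\log h)\}+O(\alpha),$$
uniformly in $h$ and $\alpha$. The same formula, with $h=d-1$, gives the worst-case FDR of unrestricted tuning on graphs of depth $d$.

KEY WORDS: DAG, false discovery rate, iterated logarithm, multiple testing, per-family error rate, tuning parameter.

## 1 Introduction

When hypotheses are arranged from general to specific, as gene ontology terms are, it is natural to reject one only if its parents are rejected. Guo, Lynch and Romano (2018), henceforth GLR, gave a procedure of this kind that controls the FDR on any DAG under independence. Their DAG GELS procedure depends on a parameter $\lambda$. A small value caps the rejection thresholds, and a large value shrinks them. GLR suggest $\lambda=2\alpha$ on empirical grounds, and their data analysis compares the numbers of rejections at four values. A user who sees such a comparison will want to report the best one. In this paper, we determine what that choice can cost and how it can be made for free.

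Familywise error control on a DAG was studied by Goeman and Mansmann (2008) and Meijer and Goeman (2015). For the FDR, the closest methods to ours test the graph once, level by level. They are due to Lynch et al. (2017) for fixed sequences, Lynch and Guo (2016) for trees, and Ramdas et al. (2019), whose DAGGER procedure handles any DAG. Lei et al. (2021) and Bogomolov and Nandi (2025) take other approaches, based on masking and filtering. For unstructured hypotheses, Gao and Roquain (2026) study the related problem of optimizing the parameter of Storey's estimator.

We know of no work on a data-driven $\lambda$ for the DAG GELS procedure. General results imply that, for $m$ hypotheses on a graph of depth $d$, maximizing over $\lambda$ inflates the FDR by at most $d$ (Blanchard and Roquain, 2008) and by at most $\sum_{j\le m}1/j$ (Armstrong, 2022). The second bound holds for all compound $p$-values. Barber and Samworth (2025) showed that, in that generality, positive dependence does not improve its order.

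We show that the worst-case inflation is $\log\log d+\log\log\log d+O(1)$, until the FDR reaches one (Theorems 5.1 and 5.2). It is caused entirely by letting descendants help to reject their own ancestors. If this help is limited to $h$ generations, then $h$ replaces $d$. If it is excluded, tuning is free (Theorem 4.1). The resulting procedure is the largest of its kind (Theorem 4.2), and it can be started from any fixed $\lambda$ without losing a rejection.

Section 2 fixes the notation, and Section 3 defines a family of tuning rules. Sections 4 and 5 treat the rules without and with look-ahead. Section 6 concludes, and Section 7 contains the proofs.

## 2 Preliminaries

Hypotheses $H_1,\dots,H_m$, identified with their indices, have $p$-values $P_1,\dots,P_m$. Let $\mathcal N$ be the set of true nulls, and fix $\alpha\in(0,1)$. The following is assumed throughout.

**Assumption 2.1.** The true null $p$-values satisfy $\Pr(P_i\le p)\le p$ for all $p\ge 0$. They are mutually independent and independent of the vector of false null $p$-values.

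For a rejection set $\mathcal R$, write $R=|\mathcal R|$, $\bar R=R\vee1$ and $V=|\mathcal R\cap\mathcal N|$, so that $\mathrm{FDR}=E(V/\bar R)$. We use the following fact from Blanchard and Roquain (2008, Lemma 3.2): for $i\in\mathcal N$ and any positive non-increasing function $f$,
$$E\left(\frac{I\{P_i\le f(P_i)\}}{f(P_i)}\right)\le1.\tag{1}$$

The hypotheses are the vertices of a DAG. Let $\mathcal T_i$ be the set of parents of $i$, and let $\mathcal M_i$ consist of $i$ and its descendants. A root has no parents and a leaf has no children. Put $\delta_i=0$ for a leaf and $\delta_i=1$ otherwise, and let $\ell$ be the number of leaves. The depth $d$ is the largest number of vertices on a directed path. A set is *ancestral* if it contains the parents of each of its members.

The weights of GLR can be described by a walk that repeatedly moves to a uniformly chosen parent until it reaches a root. Let $s_{i,j}$ be the probability that the walk started at $j$ visits $i$. Then
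$$\sum_{i\text{ root}}s_{i,j}=1,\qquad s_{i,j}=\sum_{k:\,i\in\mathcal T_k}\frac{s_{k,j}}{|\mathcal T_k|}\quad(i\ne j).\tag{2}$$
Put $\ell_i=\sum_{j\text{ leaf}}s_{i,j}$ and $w_i=\ell_i/\ell$. If $\Gamma$ is the path of the walk started at a uniformly chosen leaf, independently of the data, then $w_i=\Pr(i\in\Gamma)>0$. Hence
$$\sum_{i\in A}w_i\le1\quad\text{if no member of $A$ is an ancestor of another.}\tag{3}$$

**Definition 2.1.** Let $c_1,\dots,c_m$ be finite, non-negative, non-decreasing *critical functions*. A set $S$ is *consistent* if it is ancestral and $P_i\le c_i(|S|)$ for all $i\in S$.

A union of consistent sets is consistent. Every ancestral set $A$ therefore has a largest consistent subset $\mathcal G(A)$, which depends only on the $p$-values in $A$. It is convenient to allow $P_i=\infty$, which prevents the rejection of $i$.

**Example 2.1** (The DAG GELS Procedure). For $\lambda>0$, this procedure rejects the largest consistent set $\mathcal R_\lambda$ for the critical functions
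$$c_i^\lambda(r)=\min\left(\lambda,\frac{r\alpha}{\ell}\right)\frac{\ell_i}{1+\delta_i\lambda\ell_i}.$$
For fixed $\lambda$, its FDR is at most $\alpha$ (GLR, Theorem 5.1). We set $\mathcal R_0=\emptyset$. ∎

**Example 2.2** (Level-by-Level Procedures). These apply a stepup test to one level of the graph at a time. They test only hypotheses whose parents were rejected, and they include the rejections at earlier levels in the count $r$. Their rejection sets are consistent. On a forest, Lynch and Guo (2016, Theorem 3) use
$$g_i(r)=\frac{r\alpha w_i}{1+\delta_i(r-1)\alpha w_i}.$$
On a DAG, DAGGER uses $\alpha w_i(m_i+r-1)/m_i$, where $m_i=\sum_js_{i,j}$. ∎

## 3 A General Approach to Tuning

For $t>0$, let
$$F_i(t)=\frac{w_it}{1+\delta_iw_it},$$
and let $\mathcal A(t)$ be the largest ancestral set on which $P_i\le F_i(t)$. This is the rejection set of the per-family error rate (PFER) procedure in Corollary 4.1 of GLR, run at level $t$. Since $c_i^\lambda\le F_i(\lambda\ell)$, we have $\mathcal R_\lambda\subseteq\mathcal A(\lambda\ell)$.

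Suppose that $\lambda$ may be any value at or above a fixed $\lambda_0\ge0$. For given $r$, the single value $\lambda=\max(\lambda_0,r\alpha/\ell)$ maximizes $c_i^\lambda(r)$ for all $i$ at once. The maximum is
$$c_i^*(r)=\frac{r\alpha w_i}{1+\delta_iw_i\max(\lambda_0\ell,\ r\alpha)}.\tag{4}$$
When $\lambda_0=0$, this equals $F_i(r\alpha)$.

It remains to say which $p$-values the maximization may consult. For an ancestral set $S$, let $S^+=\{i:\mathcal T_i\subseteq S\}$. This set is ancestral and contains $S$. Write $S^{+k}$ for the result of applying this operation $k$ times. Let $B=\mathcal A(\lambda_0\ell)$ if $\lambda_0>0$, and let $B=\emptyset$ if $\lambda_0=0$.

**Definition 3.1** (The Tuned Procedure with Look-Ahead $h$). Fix $\lambda_0\ge0$, an integer $h\ge0$, and critical functions $c_i$.

1. Set $S_0=\emptyset$.
2. Given $S_n$, *examine* the hypotheses in $(S_n\cup B)^{+(h+1)}$ and set $S_{n+1}=\mathcal G\big((S_n\cup B)^{+(h+1)}\big)$.
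3. When $S_{n+1}=S_n$, stop and reject $\mathcal R=S_n$.

The sets $S_n$ increase, so there are at most $m+1$ steps. With the critical functions (4), each of these procedures is a rule for choosing $\lambda$.

**Proposition 3.1.** *Let $c_i=c_i^*$ and $\hat\lambda=\max(\lambda_0,R\alpha/\ell)$. Then $\mathcal R=\mathcal R_{\hat\lambda}$, and $\mathcal R\supseteq\mathcal R_\lambda$ for all $\lambda\in[\lambda_0,\hat\lambda]$. If $h\ge d-1$, then $\mathcal R\supseteq\mathcal R_\lambda$ for all $\lambda\ge\lambda_0$.*

We call the case $c_i=c_i^*$, $\lambda_0=0$, $h\ge d-1$ the *fully tuned procedure*. It is the DAG GELS procedure at the value of $\lambda$ that rejects the most.

**Lemma 3.1.** *The procedure in Definition 3.1 has the following properties.*

*(i) Lowering $p$-values or raising critical functions can only enlarge $\mathcal R$.*

*(ii) If $\lambda_0=0$, then lowering $p$-values inside $\mathcal R$ and raising $p$-values outside $\mathcal R$ leaves $\mathcal R$ unchanged.*

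*(iii) If $h=0$ and $i\notin B$, then changing the $p$-values in $\mathcal M_i\setminus\{i\}$ does not change the decision on $H_i$.*

## 4 Tuning without Look-Ahead - FDR Control

When $h=0$, the FDR is controlled even with critical functions slightly larger than (4). Define
$$\bar c_i(r)=\frac{r\alpha w_i}{1+\delta_iw_i\max\{\lambda_0\ell,\ (r-1)\alpha\}}.\tag{5}$$

**Theorem 4.1.** *On any DAG and for any $\lambda_0\ge0$, the tuned procedure with $h=0$ and critical functions $c_i\le\bar c_i$ controls the FDR at level $\alpha$. In particular, this holds for $c_i=c_i^*$ and for $c_i=\bar c_i$.*

With $\lambda_0=0$, the procedure has no tuning parameter. On a graph without edges it is the procedure of Benjamini and Hochberg (1995).

Call a procedure, defined on $[0,\infty]^m$, *top-down* if changing $P_i$ never changes the decision on a parent of $H_i$.

**Theorem 4.2.** *Fix any critical functions. The tuned procedure with $h=0$ and $\lambda_0=0$ is top-down. Its rejection set contains that of every top-down procedure whose rejection set is always consistent.*

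This characterization is in the spirit of Nguyen and Fithian (2025), who identify a largest procedure adapted to an undirected dependency graph.

**Corollary 4.1.** *For every vector of $p$-values, the procedure of Theorem 4.1 with $c_i=\bar c_i$ makes all the rejections of*

*(i) the DAG GELS procedure with parameter $\lambda_0$;*

*(ii) the Lynch–Guo procedure of Example 2.2, if $\lambda_0=0$ and the graph is a forest;*

*(iii) DAGGER, if $\lambda_0=0$ and $\ell\ge2\alpha m$.*

**Remark 4.1.** The gains can be large. The DAG GELS threshold for a non-leaf never exceeds $F_i(\lambda_0\ell)$, whereas $\bar c_i(r)\to1$ as $r$ grows. The level-by-level procedures never retest a hypothesis. For example, take $\alpha=0.05$ and two roots with 100 leaves each, and suppose all $p$-values in the first branch are zero. The Lynch–Guo procedure tests the second root at $g_i(2)\approx0.049$. Ours, with $\lambda_0=0$, retests it at $g_i(102)\approx0.72$. The procedures in (ii) and (iii) do have the advantage of being valid under some forms of dependence. ∎

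## 5 Tuning with Look-Ahead - Worst-Case FDR

In this section, $\lambda_0=0$ and $c_i(r)=F_i(r\alpha)$. Theorem 4.1 fails already for $h=1$. In fact, the counterexample in Remark 3.6 of GLR, given there for another purpose, is the fully tuned procedure on a sequence of two hypotheses. Its FDR is $\alpha+\alpha^2+O(\alpha^3)$. False nulls can make the excess larger.

**Example 5.1.** Let $\alpha=0.05$. Take one root with $N$ leaves as children, all true nulls with uniform $p$-values. Add ten isolated false nulls with $p$-value $12\alpha/\ell$, and apply the fully tuned procedure. As $N\to\infty$, the number $Y$ of true null leaves with $P_i\le12\alpha/\ell$ becomes Poisson with mean $0.6$.

If $Y\ge1$ and the root $p$-value is at most $F_i(0.6)\to3/8$, then $V/\bar R\ge(1+Y)/(11+Y)$. Given $Y=0$, rejecting a false null requires, for some $j\ge1$, at least $j$ true null leaves with $P_i\le(12+j)\alpha/\ell$. By the inequality of Simes (1986), this has conditional probability at most $\alpha$. Otherwise $V/\bar R=1$ whenever the root $p$-value is at most $F_i(\alpha)\to1/21$. Thus
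$$\liminf_{N\to\infty}\mathrm{FDR}\ \ge\ \frac38\sum_{y=1}^3\frac{e^{-0.6}\,0.6^y}{y!}\cdot\frac{1+y}{11+y}+\frac{0.95\,e^{-0.6}}{21}\ >\ 0.056.\qquad ∎$$

To describe the worst case, put
$$\kappa(h)=\log\log(h\vee16)+\log\log\log(h\vee16).$$

**Theorem 5.1.** *Let $h\ge1$. The bound*
$$\mathrm{FDR}\le\alpha\min\{h+1,\ \kappa(h)+16\}$$
*holds for*

*(a) the tuned procedure with look-ahead $h$, on any DAG;*

*(b) the DAG GELS procedure on a DAG of depth at most $h+1$, when $\lambda$ is chosen from any fixed set of candidates so as to maximize the number of rejections.*

**Theorem 5.2.** *For every $\alpha$ and $h\ge1$, there are a forest of depth $h+1$ and independent $p$-values for which the fully tuned procedure has*
$$\mathrm{FDR}\ge\min\{1,\alpha\kappa(h)\}-14\alpha.$$
*The true null $p$-values can be taken uniform, with every descendant of a true null also true. Moreover, on a fixed sequence of $m$ true nulls with uniform $p$-values, the FDR of the fully tuned procedure tends to $1$ as $m\to\infty$, for every $\alpha$.*

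**Corollary 5.1.** *Let $h\ge1$. The supremum of the FDR with look-ahead $h$, over all DAGs and all distributions satisfying Assumption 2.1, is within $16\alpha$ of $\min\{1,\alpha\kappa(h)\}$. The same holds for the fully tuned procedure over all DAGs of depth $h+1$.*

The upper bound rests on the fact that the PFER procedure controls much more than a mean. For $J\subseteq\mathcal N$, let $V_J(t)=|\mathcal A(t)\cap J|$, and put $V(t)=V_{\mathcal N}(t)$.

**Lemma 5.1.** *Let $t>0$, and let $J\subseteq\mathcal N$ satisfy $w_i\le\varepsilon$ for all $i\in J$. Then*

*(i) $\sum_{i\in J}w_i\Pr(\mathcal T_i\subseteq\mathcal A(t))\le1+\varepsilon t$;*

*(ii) $E(V_J(t)-t)_+^2\le t(1+\varepsilon t)$;*

*(iii) $E(V(t)-k)_+\le t\,\{t/(1+t)\}^k$ for every integer $k\ge0$.*

**Remark 5.1.** Informally, $V(t)/t$ has an exponential tail by (iii). Looking $h$ generations ahead lets the procedure choose among about $\log h$ scales of $t$, and the largest of that many exponential variables is about $\log\log h$. The lower bound is a finite-sample relative of the law of the iterated logarithm for sample extremes (Robbins and Siegmund, 1972). The contrast with Theorem 4.1 resembles a known one for unstructured hypotheses, where certain critical constants approaching one work in a stepdown test but fail in a stepup test (Finner et al., 2009; Gavrilov et al., 2009). ∎

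**Remark 5.2.** The fully tuned procedure is the Benjamini–Hochberg procedure applied to $Q_i=\inf\{t:i\in\mathcal A(t)\}/m$. These are compound $p$-values, meaning that $\sum_{i\in\mathcal N}\Pr(Q_i\le x)\le mx$. Barber and Samworth (2025) bound the FDR by $1.93\alpha$ for independent compound $p$-values. The $Q_i$ are dependent through shared ancestors, and Theorem 5.2 shows that no constant factor is possible for them. ∎

## 6 Conclusion

We have shown that the parameter of the DAG GELS procedure can be chosen from the data at no cost if the choice does not look ahead. The procedure with $h=0$ and critical functions (5) can therefore replace it whenever Assumption 2.1 holds. Looking ahead has a cost that is unbounded in $h$, and we have determined it up to an additive $O(\alpha)$.

The constants 14 and 16 are not optimized, and the lower bound exceeds $\alpha$ only for extremely deep graphs. The exact worst case at small depths remains open. We have also not treated dependent $p$-values, which arise when a parent and its children are tested on the same data.

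## 7 Proofs

In the proofs of upper bounds, we condition on the false null $p$-values. All $p$-values are then independent.

### 7.1 Proof of Proposition 3.1

If $\hat\lambda=0$, then $\mathcal R=\emptyset=\mathcal R_0$. Otherwise $c_i^*(R)=c_i^{\hat\lambda}(R)$, so $\mathcal R\subseteq\mathcal R_{\hat\lambda}$. Each $\mathcal R_\lambda$ with $\lambda\ge\lambda_0$ is consistent for $c^*$. Since $\mathcal R_{\lambda_0}\subseteq B$, we get $\mathcal R_{\lambda_0}\subseteq S_1\subseteq\mathcal R$.

Suppose that $\hat\lambda>\lambda_0$, so that $c_i^*(R)=F_i(\hat\lambda\ell)$. If $\mathcal A(\hat\lambda\ell)\setminus\mathcal R$ were non-empty, it would contain some $i$ with all its parents in $\mathcal R$. Then $\mathcal R\cup\{i\}$ would be a consistent subset of $\mathcal R^+$, contrary to the stopping rule. Hence $\mathcal R_\lambda\subseteq\mathcal A(\hat\lambda\ell)\subseteq\mathcal R$ for all $\lambda\le\hat\lambda$.

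If $h\ge d-1$, the first step examines every hypothesis, so $\mathcal R$ contains every consistent set. ∎

### 7.2 Proof of Lemma 3.1

(i) These changes can only enlarge $B$ and the family of consistent sets. By induction, they can only enlarge each $S_n$.

(ii) Let $P'$ be the modified vector, with iterates $S_n'$. Each $S_n$ lies in $\mathcal R$, so it is consistent for $P'$. By induction, $S_n\subseteq S_n'$.

Conversely, let $C\subseteq\mathcal R^{+(h+1)}$ be consistent for $P'$. For $i\in C\setminus\mathcal R$ we have $P_i\le P_i'\le c_i(|C|)$, so $C\cup\mathcal R$ is consistent for $P$. The stopping rule gives $C\subseteq\mathcal R$. By induction, $S_n'\subseteq\mathcal R$ for all $n$.

(iii) The change does not affect $B$. As long as $i\notin S_n$, the ancestral set $S_n\cup B$ is disjoint from $\mathcal M_i$, so $(S_n\cup B)^+$ is disjoint from $\mathcal M_i\setminus\{i\}$. The two runs therefore agree until they both reject $i$ or both stop. ∎

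### 7.3 Proof of Theorem 4.1

We use induction from the leaves upward, as in Lynch and Guo (2016) and Ramdas et al. (2019). Retesting and the set $B$ are handled by a comparison with a second run of the procedure. Define
$$V_i=\sum_{j\in\mathcal R\cap\mathcal N}s_{i,j},\qquad V_i'=\sum_{k:\,i\in\mathcal T_k}\frac{V_k}{|\mathcal T_k|}.$$
By (2), $V_i=I\{i\in\mathcal R\cap\mathcal N\}+V_i'$. Also $V_i'\le|\mathcal R\cap(\mathcal M_i\setminus\{i\})|$, and $V_i=0$ if $i\notin\mathcal R$. We claim that
$$E\left(V_i/\bar R\ \middle|\ P_j,\ j\notin\mathcal M_i\right)\le\alpha w_i.\tag{6}$$
Summing (6) over the roots proves the theorem, by (2) and (3).

For a true null leaf, (6) follows from (1) and Lemma 3.1(i), since $c_i(r)\le r\alpha w_i$. For a false null leaf, $V_i=0$.

Now let $i$ be a non-leaf whose children satisfy (6). By (2), $\sum_{k:\,i\in\mathcal T_k}w_k/|\mathcal T_k|=w_i$. Hence
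$$E\left(V_i'/\bar R\ \middle|\ P_i,\text{ and }P_j\text{ for }j\notin\mathcal M_i\right)\le\alpha w_i.\tag{7}$$
This proves (6) if $H_i$ is false.

Suppose that $H_i$ is true, and fix the $p$-values outside $\mathcal M_i$. Let $\mathcal R^\circ(p)$ be the rejection set when $P_i=p$ and all $p$-values in $\mathcal M_i\setminus\{i\}$ are $\infty$. This set shrinks as $p$ grows, and $\mathcal R^\circ(P_i)\subseteq\mathcal R$. Put $u=\lambda_0\ell_i/(1+\lambda_0\ell_i)$. By Lemma 3.1(iii),
$$i\in\mathcal R\iff i\in\mathcal R^\circ(P_i),\qquad\text{provided that }\lambda_0=0\text{ or }P_i>u.\tag{8}$$

*Case 1: $\lambda_0>0$ and $i\notin\mathcal R^\circ(u)$.* By (8), $i$ can be rejected only if $P_i\le u$. So (7) gives $E(V_i'/\bar R)\le u\alpha w_i$. Since $c_i(r)\le(1-u)r\alpha w_i$, inequality (1) gives
$$E(I\{i\in\mathcal R\}/\bar R)\le(1-u)\alpha w_i.$$
Adding the two bounds proves (6).

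*Case 2: $\lambda_0=0$ or $i\in\mathcal R^\circ(u)$.* By (8) and monotonicity, $i\in\mathcal R$ implies $i\in\mathcal R^\circ(P_i)$ for every value of $P_i$. Let $r=|\mathcal R^\circ(P_i)|\vee1$, which is a non-increasing function of $P_i$ alone.

If $i\in\mathcal R$, then $P_i\le c_i(r)\le g_i(r)$. In that event $R\ge r+V_i'$, because $\mathcal R^\circ(P_i)$ is disjoint from $\mathcal M_i\setminus\{i\}$. Thus $1/R\le(1-V_i'/R)/r$, and so
$$\frac{V_i}{\bar R}\le I\{P_i\le g_i(r)\}\left[\frac1r+\left(1-\frac1r\right)\frac{V_i'}{\bar R}\right].$$
By (7), the conditional mean of the bracket given $P_i$ is at most
$$\frac{1+(r-1)\alpha w_i}{r}=\frac{\alpha w_i}{g_i(r)}.$$
Now (1) proves (6). ∎

### 7.4 Proof of Theorem 4.2 and Corollary 4.1

The tuned procedure $\mathcal R$ is top-down by Lemma 3.1(iii). Let $\mathcal Q$ be top-down with consistent rejection sets. We prove $\mathcal Q(P)\subseteq\mathcal R(P)$ by induction on the number of finite coordinates of $P$. If there are none, $\mathcal Q(P)$ is empty.

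Let $i\in\mathcal Q(P)$, so that $P_i$ is finite. Let $P'$ be $P$ with $P_i$ replaced by $\infty$. The top-down property, the induction hypothesis and Lemma 3.1(i) give, in turn,
$$\mathcal T_i\subseteq\mathcal Q(P')\subseteq\mathcal R(P')\subseteq\mathcal R(P).$$
So $\mathcal Q(P)$ is a consistent subset of $\mathcal R(P)^+$. By the stopping rule it lies in $\mathcal R(P)$. This proves the theorem.

Part (i) of the corollary follows from Proposition 3.1 and Lemma 3.1(i). Level-by-level procedures are top-down, and $\bar c_i=g_i$ when $\lambda_0=0$. This gives (ii).

For (iii), it suffices to show that $g_i(r)\ge\alpha w_i(m_i+r-1)/m_i$ for $1\le r\le m$. Equality holds for leaves and for $r=1$. In the other cases, the inequality is equivalent to
$$m_i-1\ge\alpha w_i(m_i+r-1).$$
The left side is at least $\ell_i$. The right side is at most $2\alpha m\ell_i/\ell\le\ell_i$. ∎

### 7.5 Proof of Lemma 5.1

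Each left side is the mean of a non-increasing function of the $p$-values, so we may take the true null $p$-values to be uniform. Number the hypotheses so that parents precede children. For $i\in\mathcal N$, let $A_i=I\{\mathcal T_i\subseteq\mathcal A(t)\}$ and $X_i=I\{P_i\le F_i(t)\}$, and put
$$\xi_i=\begin{cases}X_i-w_it(1-X_i)&\text{if $i$ is not a leaf,}\\ X_i-\min(1,w_it)&\text{if $i$ is a leaf.}\end{cases}$$
Then $E\xi_i=0$ and $E\xi_i^2\le w_it$. The variable $A_i$ depends only on earlier $p$-values.

Let $D$ be the set of $i\in\mathcal N$ such that $A_i=1$ and either $X_i=0$ or $i$ is a leaf. No member of $D$ is an ancestor of another, so $\sum_{i\in D}w_i\le1$ by (3). Also
$$A_iX_i\le A_i\xi_i+tw_iI\{i\in D\}.\tag{9}$$

(i) We have $EA_i\le(1+w_it)\Pr(i\in D)$. Multiply by $w_i$ and sum over $J$.

(ii) By (9), $V_J(t)-t\le\sum_{i\in J}A_i\xi_i$. The terms on the right are martingale differences. The second moment of their sum is therefore at most $t\sum_{i\in J}w_iEA_i$, and (i) applies.

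(iii) Let $N_i$ indicate that $\mathcal A(t)$ contains at least $k$ true nulls numbered before $i$. It depends only on earlier $p$-values. By (9),
$$(V(t)-k)_+=\sum_{i\in\mathcal N}N_iA_iX_i\le\sum_{i\in\mathcal N}N_iA_i\xi_i+tI\{V(t)\ge k\}.$$
Thus $\pi(k)=E(V(t)-k)_+$ satisfies $\pi(0)\le t$ and, for $k\ge1$,
$$\pi(k)\le t\Pr(V(t)\ge k)=t\{\pi(k-1)-\pi(k)\}.$$
The result follows by induction on $k$. ∎

### 7.6 Proof of Theorem 5.1

Let $T=\alpha\bar R$, so that $\mathrm{FDR}=\alpha E(V/T)$. In both (a) and (b), $T$ is non-increasing in the $p$-values and $\mathcal R\subseteq\mathcal A(T)$.

*The bound $h+1$.* In case (b), (1) gives $E(V/T)\le\sum_iw_i=E|\Gamma|\le h+1$.

In case (a), let $i\in\mathcal N$ and fix the other $p$-values. Let $q$ be the conditional probability that $i$ is rejected, and let $T_i$ be the value of $T$ at $P_i=0$. By Lemma 3.1(ii), $T=T_i$ whenever $i$ is rejected. So $q\le F_i(T_i)$, which means that $q/T_i\le w_i(1-\delta_iq)$. If $q>0$, then $i$ is examined whatever the value of $P_i$, since the run does not use $P_i$ before examining $i$. Hence
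$$E(I\{i\in\mathcal R\}/T)\le w_i\Pr(i\in C),$$
where $C$ consists of the members of $\mathcal R^{+(h+1)}$ that are leaves or are not rejected. A directed path contains at most $h+1$ members of $C$, so $\sum_{i\in C}w_i\le h+1$. Summing over $i$ proves the bound.

*The bound $\kappa(h)+16$.* Let $H=h\vee16$. Call a false rejection $i$ *heavy* if $w_iT\ge H$ and *light* otherwise. We bound four contributions to $E(V/T)$.

*Step 1: $T\le1$.* Here rejection of $i$ requires $\mathcal T_i\subseteq\mathcal A(1)$ and $P_i\le w_iT$. The first event does not involve $P_i$. By (1) and Lemma 5.1(i), the contribution is at most
$$\sum_{i\in\mathcal N}w_i\Pr(\mathcal T_i\subseteq\mathcal A(1))\le2.$$

*Step 2: $1<T\le H$.* Let $Z_t=V(t)/t$, $L=\log\log H\ge1$ and $v=L+\log L+3\ge4$. The function $(Z_t-v)_+$ has only upward jumps. Between jumps, its derivative is $-Z_tI\{Z_t>v\}/t$ almost everywhere. Therefore
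$$\sup_{1\le t\le H}Z_t\le v+(Z_H-v)_++\int_1^HZ_tI\{Z_t>v\}\frac{dt}t.\tag{10}$$
Put $\rho=t/(1+t)$. Since $zI\{z>v\}\le v(z-v+1)_+$, Lemma 5.1(iii) with $k=\lfloor(v-1)t\rfloor$ gives
$$E(Z_tI\{Z_t>v\})\le v\rho^{(v-1)t-1}\le4v\rho^{vt}\qquad(t\ge1).$$
We have $\rho^{vt}\le2^{-v}$ for $t\ge1$, and $\rho^{vt}\le e^{1/2-v}$ for $t\ge v$. The mean of (10) is thus at most
$$v+4v2^{-v}(1+\log v)+4ve^{1/2-v}\log H.$$
The second term is below $2.4$ because $v\ge4$. The third equals $4e^{-5/2}v/L$, which is below $1.4$ because $v\le4L$. So this contribution is at most $\kappa(h)+7$.

*Step 3: $T>H$, light rejections.* For $j\ge0$, put
$$t_j=2^{j+1}H,\qquad J_j=\{i\in\mathcal N:w_i\le2^{-j}\},\qquad Y_j=\frac{(V_{J_j}(t_j)-t_j)_+}{t_j}.$$
If $t_j/2<T\le t_j$, every light rejection lies in $J_j\cap\mathcal A(t_j)$. Their number divided by $T$ is then at most $2+2Y_j$. By Lemma 5.1(ii),
$$\sum_jEY_j^2\le\sum_j\frac{1+2H}{t_j}=2+\frac1H<\frac94.$$
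So $E\sup_jY_j\le3/2$, and this contribution is at most $5$.

*Step 4: heavy rejections.* Since $w_i=\Pr(i\in\Gamma)$, this contribution is at most the mean of
$$\sum_{i\in\Gamma}\frac{I\{i\text{ is a heavy false rejection}\}}{w_iT}.\tag{11}$$
Each term is at most $1/H$. In case (b) there are at most $h+1$ terms, so (11) is at most $2$.

In case (a), fix $\Gamma$ and the $p$-values off it. Label the path $1,\dots,n$ from root to leaf. Its rejected members are $1,\dots,K$ for some $K\ge0$. Let $b_k$ be the value of $T$ when the first $k$ $p$-values on the path are $0$ and the others on the path are $\infty$. The constants $b_k$ are non-decreasing, and $T=b_K$ by Lemma 3.1(ii).

We claim that
$$P_j\le F_j(b_{j+h})\qquad\text{for }j\le K-h.\tag{12}$$
Let $S$ be the first iterate that contains $j$. No earlier iterate contains $j$, so no vertex of the path beyond $j+h$ has been examined when $S$ is formed. Thus $S$ is still an iterate if the $p$-values of those vertices are set to $\infty$. Lemma 3.1(i) now gives $\alpha|S|\le b_{j+h}$. Since $S$ is consistent, (12) follows.

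The terms of (11) with $j>K-h$ sum to at most $h/H\le1$. For $j\le K-h$ we have $T\ge b_{j+h}$. For $j\le n-h$, put $q_j=F_j(b_{j+h})$. Such a $j$ is not a leaf, so $q_j/(w_jb_{j+h})=1-q_j$. By (12) and independence, the remaining terms have mean at most
$$\sum_{\substack{j\le n-h\\ j\in\mathcal N}}\frac1{w_jb_{j+h}}\prod_{\substack{k\le j\\ k\in\mathcal N}}q_k=\sum_{\substack{j\le n-h\\ j\in\mathcal N}}(1-q_j)\prod_{\substack{k<j\\ k\in\mathcal N}}q_k\le1,$$
because the last sum telescopes. So this contribution is again at most $2$.

Adding the four contributions gives $E(V/T)\le\kappa(h)+16$. ∎

### 7.7 Proof of Theorem 5.2 and Corollary 5.1

For $j\ge2$, let $a_j=2^{4^j}$ and $\theta_j=\kappa(a_j)$. Direct calculation gives
$$\sqrt{a_{j+1}}=a_j^2,\qquad 3<\theta_2<4,\qquad\theta_j^2\le\sqrt{a_j},\qquad\theta_{j+1}\le\kappa(a_j^8)\le\theta_j+3.\tag{13}$$

*Step 1: long runs of uniform $p$-values.* Let $P_1,P_2,\dots$ be independent and uniform. Fix $j$, and write $a=a_j$ and $\theta=\theta_j$. For $a\le k\le a^2$, let
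$$C_k=\{P_i\le e^{-\theta/k}\text{ for all }\sqrt a<i\le k\},$$
and let $E_j$ be the union of these events. We show that $\Pr(E_j)\ge1/4$.

Let $W=\sum_{k=a}^{a^2}(\theta/k)I\{C_k\}$. Since $\Pr(C_k)\ge e^{-\theta}$,
$$EW\ge\mu:=\theta e^{-\theta}\log a=\frac{\theta}{\log\log a}\ge1.$$
Condition on $C_k$ being the first of these events to occur. This involves only $P_1,\dots,P_k$. For $n\ge k$, the conditional probability of $C_n$ is $e^{-\theta(1-k/n)}$. Comparing the decreasing sum with an integral, and substituting $y=\theta k/x$, we find that the conditional mean of $W$ is at most
$$\frac\theta k+\int_k^{a^2}\frac\theta xe^{-\theta+\theta k/x}\,dx\le1+\theta e^{-\theta}\left(\log a+\int_0^\theta\frac{e^y-1}y\,dy\right)\le\mu+3.$$
The last inequality uses $\sum_{n\ge1}\theta^n/(n\cdot n!)\le2e^\theta/\theta$. Hence $\Pr(E_j)\ge\mu/(\mu+3)\ge1/4$.

By (13), the events $E_j$ involve disjoint sets of $p$-values, so they are independent. Let $B_j$ be the event that $P_i>e^{-\theta_j/a_j}$ for some $i\le\sqrt{a_j}$. Then $\Pr(B_j)\le\theta_j/\sqrt{a_j}\le a_j^{-1/4}$. On $G_j=E_j\setminus B_j$, there is a $k\in[a_j,a_j^2]$ with
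$$\max_{i\le k}P_i\le e^{-\theta_j/k}\le\frac{k/\theta_j}{1+k/\theta_j}.\tag{14}$$

By the Borel–Cantelli lemmas, infinitely many $G_j$ occur almost surely. On a fixed sequence, $w_i=1$ for all $i$. So (14) makes $\{1,\dots,k\}$ consistent whenever $\theta_j\ge1/\alpha$ and $k<m$. When all hypotheses are true, $\mathrm{FDR}=\Pr(R>0)$, and this tends to $1$. This proves the last assertion of the theorem.

*Step 2: the forest.* The claimed lower bound is negative if $\alpha>1/2$ or $h<a_2^2$, so assume otherwise. Let $J$ be the largest index with $a_J^2\le h$. For $2\le j\le J$, put
$$\gamma_j=\min(1,\alpha\theta_j)-\alpha,$$
and put $\gamma_1=0$. By (13), and since $h<a_J^8$, we have for $2\le j\le J$
$$\alpha\le\gamma_j\le1-\frac1{\theta_j},\qquad0\le\gamma_j-\gamma_{j-1}\le3\alpha,\qquad\gamma_J\ge\min\{1,\alpha\kappa(h)\}-4\alpha.\tag{15}$$
For integers $r\ge0$, define the bounded non-decreasing function
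$$\nu(r)=\max_{2\le j\le J}\left\lfloor(1-\gamma_j)\min(r,\ a_j^2/\alpha)\right\rfloor.$$

Take a chain $1\to2\to\dots\to h$, and give its last vertex $N$ leaves as children. All of these are true nulls with independent uniform $p$-values. Add $\max_r\nu(r)$ isolated false nulls. Give the $q$th of them the constant $p$-value $(\alpha/\ell)\min\{r:\nu(r)\ge q\}$. Exactly $\nu(r)$ false null $p$-values are then at most $r\alpha/\ell$. The vertices of the chain have weight $w=N/\ell$, which tends to $1$ as $N\to\infty$.

For $2\le j\le J$ and $a_j\le k\le a_j^2$, let $r_{jk}=\lfloor k/\gamma_j\rfloor$. Then $r_{jk}\le a_j^2/\alpha$. Since $k>\theta_j^2$,
$$\alpha r_{jk}>\frac{k}{\theta_j-1}-1>\frac k{\theta_j}.$$
Choose $N$ so large that all the constant $p$-values lie in $[0,1]$ and that $w\alpha r_{jk}\ge k/\theta_j$ for each of the finitely many pairs $(j,k)$.

*Step 3: $V/\bar R\ge\gamma_j$ on $G_j$.* Take $k$ as in (14), and let $r=r_{jk}$. The first $k$ vertices of the chain satisfy $P_i\le F_i(r\alpha)$, and so do $\nu(r)$ false nulls. Since $\gamma_jr\le k$,
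$$k+\nu(r)\ge k+\lfloor r-\gamma_jr\rfloor\ge r.$$
These hypotheses therefore form a consistent set, and $R\ge r\ge a_j/(\alpha\theta_j)$.

At most $\nu(R)$ false nulls are rejected. In the maximum defining $\nu(R)$, the terms with index at least $j$ are at most $(1-\gamma_j)R$. By (13) and (15), the other terms are at most
$$\frac{\sqrt{a_j}}\alpha\le\frac{\theta_j}{\sqrt{a_j}}R\le\frac R{\theta_j}\le(1-\gamma_j)R.$$
Hence $V/\bar R\ge\gamma_j$.

*Step 4: taking expectations.* By Step 3,
$$\gamma_J-\frac V{\bar R}\le\sum_{j=2}^J(\gamma_j-\gamma_{j-1})\,I\{\text{none of }G_j,\dots,G_J\text{ occurs}\}.$$
Step 1 and (15) now give
$$\gamma_J-\mathrm{FDR}\le3\alpha\sum_{j=2}^J\left\{\left(\frac34\right)^{J-j+1}+\sum_{k\ge j}a_k^{-1/4}\right\}\le3\alpha(3+0.1)<10\alpha.$$
Together with the last inequality in (15), this proves the theorem.

On a graph of depth $h+1$, the procedure with look-ahead $h$ is the fully tuned procedure. Corollary 5.1 therefore follows from Theorems 5.1 and 5.2. ∎
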